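# When Can an Attack Policy Be Learned Exactly from Noisy Outputs? Criteria for Stable Linear and Sign-Stable Nonlinear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when guaranteed upper and lower bounds on an unknown bounded Lipschitz attack policy can converge to that policy, although the state is hidden and box-bounded noise persists. For Schur stable linear plants we give a test on the Rosenbrock matrix, with no prior assumption on its zeros. For nonlinear plants with a sign-stable input–output representation, the test is that every noise channel entering the state reconstruction also enters a parity relation. If the test holds, the bounds converge for every Lipschitz constant on every exciting run, i.e., one whose state explores the space while the noise approaches the vertices of its box. If it fails, each attacked channel has its own noise, and the prior bounds have slack, then for large Lipschitz constants no correct observer converges on any run. Applied to a plant covering two modes, the test gives finite-time elimination of a false mode without requiring a destabilizing attack.

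## I. Introduction

An adversary in a cyber-physical system may compute its injections from the state of the plant. A defender who learns this feedback law can predict the attack instead of reconstructing it afterwards. Khajenejad, Jin and Yong [1] proposed an interval observer that estimates the state and a hidden mode while learning an *abstraction* of the law, i.e., two functions guaranteed to enclose it. They address correctness and boundedness of the estimates, and their simulation shows the abstraction tightening. Whether its gap can tend to zero is left open.

The difficulty is a circularity. A sample of the policy is only as accurate as the state estimate attached to it, and that estimate is limited by the noise and by ignorance of the policy. This paper determines, for two classes of plants, when the circle can be broken.

*Literature review.* Guaranteed learning of Lipschitz functions is developed in [2]. Membership sets are known to shrink to a point when the noise repeatedly approaches its bounds. This was shown for linear regression in [3], and with rates for linear and linearly parametrized dynamics in [4], [5]. The closest nonparametric result is the convergence of Lipschitz interpolation under bounded stochastic noise [6]. In these works the regressor or state is observed exactly, and [7] lists even partially observed linear systems as future work.

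When the attack is an arbitrary signal, state estimation is governed by strong detectability [8] and by sparse versions of strong observability [9]. Interval observers for that setting are synthesized in [10]. Under persistent noise they give bounded errors, not vanishing ones.

We combine the boundary-visiting idea of [3] with parity relations from fault diagnosis [11], [12]. Our impossibility proof uses a sequential choice modulo a period, in the spirit of modulo precoding [13].

*Contributions.* Our positive results concern bounded Lipschitz policies and exciting runs. The negative results hold for every run and every correct observer. They assume noise on each attacked channel, slack in the prior bounds, and a sufficiently large prior Lipschitz constant.

1. Theorem 1 characterizes learnability for Schur stable linear plants with arbitrary attack matrices. Strong detectability is neither necessary nor sufficient. Generically, $\rho$ attacked channels need $\rho+1$ outputs, whatever the state dimension.
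2. Theorem 2 gives the corresponding dichotomy for sign-stable nonlinear plants, with a fixed-window learner and an error bound.
3. Theorem 3 gives a sufficient condition for mode-detectability that does not use the instability assumption of [1].

## II. Preliminaries

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, $\mathbf 1$ for a vector of ones, and $\mathbb T$ for the unit circle. Component $i$ of $x_k$ is $x_{i,k}$. The shift is $(\sigma x)_k=x_{k+1}$, and $\operatorname{sign}0=1$. For a polynomial $c$, $\|c\|_1$ is the sum of the moduli of its coefficients, and $\operatorname{ord}_z c$ is its order of vanishing at $z$, with $\operatorname{ord}_z0=\infty$.

We use three standard facts.

**Proposition 1.**

(i) (Smith form [14].) If a real polynomial matrix $P$ has full column rank at some point, there are real unimodular $U,V$ with $UPV=\begin{bmatrix}\operatorname{diag}(\alpha_i)\\0\end{bmatrix}$ and all $\alpha_i\ne0$.

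(ii) If $\chi\neq0$ is a polynomial, every bounded two-sided solution of $\chi(\sigma)\xi=0$ has the form $\xi_t=\sum_z\xi^{(z)}z^t$, summed over the roots of $\chi$ on $\mathbb T$. A sequence of this form returns with bounded gaps to every neighborhood of each of its values.

(iii) If a real polynomial $c$ has no root on $\mathbb T$, there is $C_0$ such that every bounded real sequence $s$ equals $c(\sigma)\phi$ for some real $\phi$ with $\|\phi\|_\infty\le C_0\|s\|_\infty$.

## III. Problem Statement

***System Assumptions.*** Consider
$$x_{k+1}=f^q(x_k,u_k,d_k,\omega_k),\qquad y_k=g^q(x_k,u_k,d_k,\omega_k),\qquad k\ge0.\tag{1}$$
Here $x_k\in\mathbb R^n$ is the state, $u_k$ the known input, $y_k\in\mathbb R^l$ the output, and $d_k\in\mathbb R^\rho$ the attack. The hidden mode $q$ lies in a finite set. The vector $\omega_k\in[-1,1]^{n_\omega}$ collects the normalized process and measurement noises, and its coordinates are called *channels*. A mode is *linear* if it has the form
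$$x_{k+1}=Ax_k+Bu_k+Gd_k+E\omega_k,\qquad y_k=Cx_k+Hd_k+F\omega_k.\tag{2}$$

Let $\mathcal M$ be the set of maps $\mu:\mathbb R^n\to[-d_{\max},d_{\max}]^\rho$ with $L$-Lipschitz components, and let $\mathcal X_0\subset\mathbb R^n$ be a compact box. A *solution* of (1) may have any initial state and any attack signal. A *run* is a solution with $x_0\in\mathcal X_0$ and $d_k=\mu(x_k)$ for some $\mu\in\mathcal M$.

**Assumption 1.** The maps $f^q,g^q$ are continuous and known, and $\mathcal X_0$, $L$, $d_{\max}$ are known. The data come from a run with a constant mode $q^*$ and a policy $\mu\in\mathcal M$.

Assumption 1 holds throughout. The next one is used only for impossibility results.

**Assumption 2.**

(i) There are distinct channels $j(1),\dots,j(\rho)$ and constants $\kappa_i>0$ such that (1) depends on $d_i$ and $\omega_{j(i)}$ only through $d_i+\kappa_i\omega_{j(i)}$.

(ii) The true $x_0$ is interior to $\mathcal X_0$, and $\|\mu\|_\infty<d_{\max}$.

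Part (i) holds when each attacked sensor or actuator has its own additive noise.

**Definition 1 (Correctness and Survivors).** A mode-matched observer maps the data up to time $k$ to functions $\underline\mu_k,\overline\mu_k$. It is *correct* if, on every run of its mode, they enclose the policy of that run at every point and time. Its *gap* is $\overline\mu_k-\underline\mu_k$.

Let $\mathcal M^q_k$ be the set of $\mu'\in\mathcal M$ under which some run of mode $q$ has the observed inputs and outputs on $[0,k]$. Elements of $\bigcap_k\mathcal M_k^q$ are *survivors*.

**Definition 2 (Excitation).** A *vertex word* on a finite integer interval $I\ni0$ is a sequence $\bar\omega_t\in\{\pm1\}^{n_\omega}$, $t\in I$. A run *shows* it within $\tau$ at time $k$ if $\|\omega_{k+t}-\bar\omega_t\|_\infty\le\tau$ for all $t\in I$.

A run is *exciting* if there is $\ell_0$ with the following property. For all $\ell\ge\ell_0$, $M\ge1$, $\tau>0$, all targets $\bar x_{-M},\dots,\bar x_M\in\mathbb R^n$, and every vertex word on $[-\ell M,\ell M]$, the word is shown within $\tau$ at some time $k\ge\ell M$ for which $\|x_{k+\ell m}-\bar x_m\|\le\tau$, $|m|\le M$.

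For compact $\mathcal K$, the *resolution* $\tau_k(\mathcal K,I)$ is the infimum of those $\tau$ for which, given any $\bar x\in\mathcal K$ and any vertex word on $I$, the word is shown within $\tau$ at some $t$ with $t+I\subset[0,k]$ and $\|x_t-\bar x\|\le\tau$.

On an exciting run $\tau_k(\mathcal K,I)\to0$, as one sees by taking finite nets of $\mathcal K$. Random probing produces such runs without knowledge of the policy.

**Proposition 2.** In (2), let $A$ be Schur stable, $(A,B)$ controllable and $\operatorname{Im}G\subset\operatorname{Im}B$. Let the $u_k$ be i.i.d. standard Gaussian. Let the $\omega_k$ be i.i.d., independent of $u$, with a density bounded below on the box. Then, for each $\mu\in\mathcal M$, almost surely the run is exciting and
$$\tau_k(\mathcal K,I)=O\big((\log k/k)^{1/(n+n_\omega|I|)}\big).$$

*Proof.* The state differs by a bounded amount from a stable Gaussian autoregression. By the ergodic theorem, it lies in a fixed ball for a positive fraction of times. Start a trial of fixed length at each such time that is not inside an earlier trial. The number of trials grows linearly in $k$.

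Write $G=BK$. Given the past and the whole noise sequence, $u_k+K\mu(x_k)$ has a density that is uniformly bounded below on each compact set. By controllability, for $\ell\ge n$ and $\tau\le1$, the state moves in $\ell$ steps from a bounded set to within $\tau$ of a bounded target with conditional probability at least $c\tau^n$.

Thus each requirement in Definition 2 is met in each trial with conditional probability bounded below, so it is met almost surely. Countably many requirements suffice for excitation.

A given target and word on $I$ are missed in $m$ trials with probability at most $\exp(-cm\tau^{n+n_\omega|I|})$. A union bound over the words and a $\tau$-net of $\mathcal K$, followed by the Borel–Cantelli lemma, gives the rate. ∎

**Definition 3 (Learnability).** A mode is *learnable* if, for all $L$ and $d_{\max}$, there is a correct observer whose gap tends to zero, uniformly on compact sets, on every exciting run of that mode.

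**Problem 1.** Characterize the learnable modes, design observers that learn their policies, and find conditions under which false modes are eliminated in finite time.

## IV. Proposed Observer Design

### A. Multiple-Model Structure

We retain the three-part architecture of [1]. For each mode, the *optimal* abstraction consists of the componentwise envelopes
$$\underline\mu_k^q(x)=\inf_{\mu'\in\mathcal M_k^q}\mu'(x),\qquad \overline\mu_k^q(x)=\sup_{\mu'\in\mathcal M_k^q}\mu'(x).\tag{3}$$
Mode $q$ is eliminated when $\mathcal M_k^q$ is empty. The fused abstraction is the envelope over the remaining modes.

**Lemma 1.** The observer (3) is correct, and every correct observer encloses every survivor at all times. A mode without survivors is eliminated in finite time. If a mode has exactly one survivor, (3) converges to it uniformly on compact sets.

*Proof.* The first sentence follows from Definition 1. By the Arzelà–Ascoli theorem, $\mathcal M$ is compact under locally uniform convergence. The sets $\mathcal M_k^q$ decrease. They are closed, because (1) is continuous and the initial states and noises range over compact sets. Hence they eventually lie in any open set containing their intersection, which gives the remaining claims. ∎

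In the rest of this section the mode is the true one, and we omit $q$.

### B. An Obstruction to Learning

Suppose that an attack signal can hide a change in one noise channel, and that this change moves the state. The next lemma turns this freedom of *signals* into one fixed *policy* that explains the data forever.

**Lemma 2 (Masking).** Let Assumption 2 hold and let $\mu$ have $L_0$-Lipschitz components. Fix a channel $j\notin\{j(1),\dots,j(\rho)\}$ and a real polynomial $c$ without roots on $\mathbb T$. Given a run, call a bounded real sequence $\phi$ *admissible* if $|\omega_{j,k}+(c(\sigma)\phi)_k|\le1$ for all $k$.

Suppose that, for each admissible $\phi$, adding $c(\sigma)\phi$ to channel $j$ yields a solution with the same $u,y$, with state $x+e(\phi)$ and attack $d+\eta(\phi)$. Suppose also that, for some $\Lambda\ge1$:

(i) every $e_k$ and $\eta_k$ vanishes at $\phi=0$ and is $\Lambda$-Lipschitz with respect to $\|\cdot\|_\infty$;

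(ii) there are a coordinate $a$ and an integer $b\ge0$ such that, for every $k$, $e_{a,k}$ does not depend on $\phi_t$ for $t>k+b$, and changing $\phi_{k+b}$ alone by $\vartheta$ changes $e_{a,k}$ by at least $|\vartheta|/\Lambda$.

Then there are $L_1$, depending only on $L_0,\Lambda,c$ and $(\kappa_i)$, and $\gamma>0$ with the following property. If $L\ge L_1$, then for every $\bar x$ there are survivors taking the values $\mu(\bar x)\pm\gamma\mathbf 1$ at $\bar x$.

*Proof.* **Step 1: move the noise away from its boundary.** Put $s_{p,k}=-\operatorname{sign}\omega_{p,k}$ for every channel $p$. Adding an element of $s_{p,k}[0,1]$ to $\omega_{p,k}$ keeps it in $[-1,1]$.

Let $0<r\le1/2$. By Proposition 1(iii), choose $\phi^0$ with $c(\sigma)\phi^0=rs_j$ and $\|\phi^0\|_\infty\le C_0r$. Fix $\varepsilon>0$ with
$$\varepsilon\|c\|_1\le1,\qquad \varepsilon(1+\Lambda+L_0\Lambda)\le\min_i\kappa_i.$$
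Every $\phi=\phi^0+\psi$ with all $\psi_t\in[0,\varepsilon r]$ is then admissible. Define
$$\delta^*_{i,k}=\mu_i(x_k)+\eta_{i,k}(\phi^0)-\mu_i\big(x_k+e_k(\phi^0)\big)-r\kappa_is_{j(i),k}.$$
By (i), $|\delta^*_{i,k}|\le Rr$, where $R=(1+L_0)\Lambda C_0+\max_i\kappa_i$.

**Step 2: define the false policy.** Let $\Delta:\mathbb R\to[-R,R]^\rho$ be a $1$-periodic polygonal curve that passes through $\pm R\mathbf 1$ and within $\varepsilon$ of every point of the cube. For any phase $\beta$, put
$$\delta(x)=r\Delta\Big(\beta+\frac{\Lambda x_a}{\varepsilon r}\Big),\qquad \mu'=\mu+\delta.$$
The components of $\mu'$ have Lipschitz constant at most $L_1=L_0+\Lambda\operatorname{Lip}(\Delta)/\varepsilon$, which does not depend on $r$. By Assumption 2(ii), we can fix $r$ so small that $\|\mu'\|_\infty\le d_{\max}$ and $x_0+e_0(\phi)\in\mathcal X_0$ for all the above $\phi$.

**Step 3: choose the false states.** Set $\psi_t=0$ for $t<b$, and choose $\psi_b,\psi_{b+1},\dots$ in turn. Write $x_k'=x_k+e_k(\phi)$. By (ii) and continuity, $x'_{a,k}$ sweeps a full period of $\delta$ as $\psi_{k+b}$ ranges over $[0,\varepsilon r]$. We may therefore arrange
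$$\|\delta(x_k')-\delta_k^*\|_\infty\le\varepsilon r.$$
Later choices do not change $x'_{a,k}$, so they preserve this inequality.

**Step 4: absorb the mismatch.** Replace the attack $d_k+\eta_k(\phi)$ by $\mu'(x_k')$. By Assumption 2(i), we still have a solution if we change each channel $j(i)$ according to
$$\kappa_i(\omega'_{j(i),k}-\omega_{j(i),k})=\mu_i(x_k)+\eta_{i,k}(\phi)-\mu_i(x_k')-\delta_i(x_k').$$
The right side differs from $r\kappa_is_{j(i),k}$ by at most $\varepsilon r(1+\Lambda+L_0\Lambda)\le r\kappa_i$. The change in the channel therefore lies in $s_{j(i),k}[0,2r]$, and the noise stays in its box.

Thus $\mu'$ is a survivor for every $\beta$. Varying $\beta$ proves the claim with $\gamma=Rr$. ∎

### C. Mode-Matched Observers for Linear Plants

For (2), define
$$P(z)=\begin{bmatrix}zI-A&-G\\C&H\end{bmatrix},\qquad W=\begin{bmatrix}-E\\F\end{bmatrix}.$$
Two solutions with the same $u,y$ have differences $\xi=(e,\eta)=(x'-x,\,d'-d)$ and $\nu=\omega'-\omega$ that satisfy
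$$P(\sigma)\xi+W\nu=0.\tag{4}$$

**Definition 4.** Channel $j$ is *maskable* if the column $W_j$ equals $P(z)\zeta(z)$ for a real rational vector $\zeta$ without poles on $\mathbb T$. It is *matched* if $W_j=\begin{bmatrix}-G\\H\end{bmatrix}M_j$ for some $M_j\in\mathbb R^\rho$.

A bounded attack signal can cancel a maskable noise at the output. It can cancel a matched noise without moving the state.

**Theorem 1 (Linear Plants).** Let $A$ be Schur stable, and consider the conditions

- **(C1)** $\operatorname{rank}P(1)=n+\rho$;
- **(C2)** every maskable channel is matched.

(a) If both hold, then for all $L$ and $d_{\max}$, the true policy is the only survivor on every exciting run. Hence the mode is learnable by (3).

(b) Suppose that one fails. For every $L_0$ there is $L_1$ such that, if $L\ge L_1$, every run that satisfies Assumption 2 and has an $L_0$-Lipschitz policy admits a second survivor. If (C2) fails, the gap of every correct observer on such a run is bounded below by a positive constant, in every component, at every point and time.

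In particular, for plants satisfying Assumption 2(i) and the hypotheses on $A,B,G$ in Proposition 2, learnability is equivalent to (C1) and (C2).

*Proof of (a).* Let $\mu'$ be a survivor. By (C1), $P$ has a maximal minor $\chi$ with $\chi(1)\ne0$. Let $Z$ be the set of roots of $\chi$ on $\mathbb T$. Fix a prime $\ell\ge\ell_0$ such that $z\mapsto z^\ell$ is injective on $Z\cup\{1\}$. All but finitely many primes qualify.

For a set $J$ of channels, a *$J$-pattern* consists of targets $\bar x_m\in\mathbb R^n$ for $m\in\mathbb Z$, and signs $s_{j,t}\in\{\pm1\}$ for $j\notin J$, $t\in\mathbb Z$. A *response* to it is a two-sided solution of (4) with $\|\xi\|_\infty\le K$ and $\|\nu\|_\infty\le2$ such that
$$\nu_{j,t}=0\ \ (j\in J),\qquad s_{j,t}\nu_{j,t}\ge0\ \ (j\notin J),\qquad \eta_{\ell m}=\mu'(\bar x_m+e_{\ell m})-\mu(\bar x_m).\tag{5}$$
Here $K$ is a uniform bound on $\xi$ over pairs of runs with equal inputs. It exists because $A$ is Schur stable and initial states, attacks and noises are bounded. Call $J$ *pinned* if every $J$-pattern has a response.

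**Step 1: the empty set is pinned.** Fix a pattern. For each $M$, excitation gives a time $k_M$ at which the word $(-s_t)_{|t|\le\ell M}$ and the targets $(\bar x_m)_{|m|\le M}$ are met within $1/M$. Take a run under $\mu'$ that reproduces the data beyond this window. On the window its differences from the true run satisfy (4) and $s_{j,t}\nu_{j,k_M+t}\ge-1/M$. Shift $k_M$ to zero and take a pointwise convergent subsequence. The limit is a response.

**Step 2: a pinned set can be enlarged if it omits a non-maskable channel.** Let $J$ be such a set. Take the Smith form of $P$, write $U_i$ for the rows of $U$, and put $\alpha_i=0$ for $i>n+\rho$.

If $\operatorname{ord}_z(U_iW_j)\ge\operatorname{ord}_z\alpha_i$ for all $i$ and all $z\in\mathbb T$, then $\zeta=V\,(U_iW_j/\alpha_i)_{i\le n+\rho}$ shows that $j$ is maskable. Hence there are $i$ and $z_0\in\mathbb T$ with
$$p:=\min_{j\notin J}\operatorname{ord}_{z_0}(U_iW_j)<\operatorname{ord}_{z_0}\alpha_i.$$
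For $j\notin J$ write $U_iW_j=(z-z_0)^pc_j(z)$. The set $J'=\{j\notin J:c_j(z_0)\ne0\}$ is nonempty. We show that $J\cup J'$ is pinned.

The row $U_iP$ is divisible by $(z-z_0)^{p+1}$. Applying $U_i(\sigma)$ to (4), we find that any response to a $J$-pattern satisfies
$$(\sigma-z_0)^p\Big[\sum_{j\in J'}c_j(z_0)\nu_j-(\sigma-z_0)\upsilon\Big]=0$$
for some bounded complex sequence $\upsilon$. The bracket is bounded, so it equals $\lambda z_0^t$ for a constant $\lambda$. Therefore
$$\sum_{j\in J'}c_j(z_0)z_0^{-t}\nu_{j,t}=\lambda+z_0\big(z_0^{-t-1}\upsilon_{t+1}-z_0^{-t}\upsilon_t\big).\tag{6}$$

Choose $\theta\in\mathbb R$, outside a countable set, so that all the numbers
$$\gamma_{j,t}=\operatorname{sign}(t)\operatorname{Re}\big(\mathrm e^{\mathrm i\theta}c_j(z_0)z_0^{-t}\big),\qquad j\in J',\ t\in\mathbb Z,$$
are nonzero. Sum (6) over $[0,T-1]$ and subtract its sum over $[-T,-1]$. The terms $\lambda$ cancel and the rest telescopes. Thus $\sum_{t=-T}^{T-1}\sum_{j\in J'}\gamma_{j,t}\nu_{j,t}$ is bounded in $T$.

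Now take a periodic $(J\cup J')$-pattern whose period is a multiple of $\ell$. Complete it to a $J$-pattern by setting $s_{j,t}=\operatorname{sign}\gamma_{j,t}$ for $j\in J'$, and take a response. Every term $\gamma_{j,t}\nu_{j,t}$ is nonnegative. Their sum is finite, so $\gamma_{j,t}\nu_{j,t}\to0$ as $t\to\infty$.

Choose multiples $T_N\to\infty$ of the period with $z_0^{T_N}\to1$. For fixed $t$ we have $|\gamma_{j,t+T_N}|\to|\gamma_{j,t}|>0$, and hence $\nu_{j,t+T_N}\to0$ for $j\in J'$. A subsequential limit of the shifts by $T_N$ is a response to the periodic $(J\cup J')$-pattern.

An arbitrary pattern agrees with periodic ones on arbitrarily large windows. One more pointwise limit shows that $J\cup J'$ is pinned.

**Step 3: identify the policy.** By Steps 1 and 2, there is a pinned $J$ outside which all channels are maskable. By (C2), they are matched. For a response, put
$$\tilde\eta=\eta+\sum_{j\notin J}M_j\nu_j.$$
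Then $P(\sigma)(e,\tilde\eta)=0$. Multiplying the rows that define $\chi$ by their adjugate gives $\chi(\sigma)(e,\tilde\eta)=0$. By Proposition 1(ii), $(e_t,\tilde\eta_t)$ is a combination of the sequences $z^t$, $z\in Z$.

Choose a single pattern as follows. For each $\bar x\in\mathbb Q^n$, each component $i$ and each $\varsigma\in\{\pm1\}$, include arbitrarily long blocks of consecutive $m$ on which
$$\bar x_m=\bar x,\qquad s_{j,\ell m}=\varsigma\operatorname{sign}(M_j)_i\quad(j\notin J).$$
On those blocks, (5) gives
$$\varsigma\big(\tilde\eta_{i,\ell m}-\mu_i'(\bar x+e_{\ell m})+\mu_i(\bar x)\big)\ge0.$$
The sequence $(e_{\ell m},\tilde\eta_{\ell m})_m$ returns near each of its values with bounded gaps. By continuity, the inequality therefore holds for every $m$. Using both signs and the density of $\mathbb Q^n$, we get
$$\mu'(x+e_{\ell m})=\mu(x)+\tilde\eta_{\ell m}\qquad\text{for all }x\in\mathbb R^n,\ m\in\mathbb Z.\tag{7}$$

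Thus translating the argument of $\mu'$ by $e_{\ell m}-e_0$ adds $\tilde\eta_{\ell m}-\tilde\eta_0$ to its value. Since $\mu'$ is bounded, $\tilde\eta_{\ell m}=\tilde\eta_0$ for all $m$. The numbers $z^\ell$, $z\in Z$, are distinct and different from $1$, so $\tilde\eta\equiv0$. Then $e$ is a bounded two-sided solution of $e_{t+1}=Ae_t$, so $e\equiv0$. Now (7) gives $\mu'=\mu$, and Lemma 1 applies. ∎

*Proof of (b).* If (C1) fails, take a nonzero real $(\bar e,\bar\eta)\in\ker P(1)$. Since $I-A$ is invertible, $\bar\eta\ne0$. For small $r>0$, the states $x_k+r\bar e$ and the policy $\mu'(x)=\mu(x-r\bar e)+r\bar\eta$ form a run with the same data. Boundedness of $\mu$ forces $\mu'\ne\mu$.

If (C2) fails, let $j$ be maskable and not matched. In particular, $j$ is none of the $j(i)$. Clearing denominators gives real polynomials with
$$P(z)\begin{bmatrix}\pi^x(z)\\ \pi^d(z)\end{bmatrix}+W_jc(z)=0,$$
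where $c$ has no root on $\mathbb T$. We have $\pi^x\neq0$, since otherwise evaluation at $z=1$ would make $j$ matched.

Apply Lemma 2 with $e=\pi^x(\sigma)\phi$ and $\eta=\pi^d(\sigma)\phi$. Its condition (ii) holds for any nonzero component $\pi^x_a$, with $b=\deg\pi^x_a$. By Lemma 1, every correct gap is at least $2\gamma$. ∎

**Corollary 1 (One Spare Output).** Consider plants as in the last sentence of Theorem 1.

(i) If $l<\rho$, the mode is not learnable.

(ii) If $l=\rho$ and $\det P$ has no root on $\mathbb T$, it is learnable if and only if every channel is matched.

(iii) Let $l\ge\rho+1$, and fix nonzero columns $W_j$ for the channels other than the $j(i)$. Then the mode is learnable whenever $(A,G,C,H)$ lies outside a proper algebraic set.

*Proof.* In (i), (C1) fails. In (ii), (C1) holds and every channel is maskable. In (iii), the entries of $P(1)$ are free parameters. Generically, $P(1)$ and $[P(1)\ \ W_j]$ have full column rank for each fixed column, so none of those channels is maskable. The channels $j(i)$ are matched. ∎

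### D. Mode-Matched Observers for Nonlinear Plants

We now consider plants whose state and attack can be eliminated over a finite window. Write $\mathbf z_k=(u_t,y_t,\omega_t)_{t=k}^{k+h}$.

**Assumption 3 (Sign-Stable Representation).** There are an integer $h\ge0$ and $C^1$ maps $\Phi^x,\Phi^d,\Psi$, where $\Psi$ may be empty, such that sequences with noise in the box solve (1) if and only if
$$x_k=\Phi^x(\mathbf z_k),\qquad d_k=\Phi^d(\mathbf z_k),\qquad\Psi(\mathbf z_k)=0\qquad\text{for all }k\ge0.\tag{8}$$
Their partial derivatives with respect to noise samples are bounded. For $\Phi^x$ and $\Psi$, each such derivative is either identically zero or bounded away from zero. For channels that enter neither $\Phi^x$ nor $\Psi$, the derivatives of $\Phi^d$ do not change sign.

A channel *enters* a map if the map depends on at least one of its samples. The equations $\Psi=0$ are the parity relations. By the Smith form, Assumption 3 holds for (2) whenever $P(z)$ has full column rank for all $z\in\mathbb C$. Section VI gives nonlinear examples.

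For this class, (3) can be replaced by two simpler steps.

***Window Smoothing.*** For $h\le t\le k-2h$, consider all noise sequences in the box on $[t-h,t+2h]$ that satisfy $\Psi(\mathbf z_{t'})=0$ for $|t'-t|\le h$, with the observed $u,y$. Let $\mathcal X_t\times[\underline d_t,\overline d_t]$ be the interval hull of the resulting values of $(\Phi^x,\Phi^d)(\mathbf z_t)$.

***Policy Learning.*** With $\varrho_t(x)=\max_{x'\in\mathcal X_t}\|x-x'\|$, set
$$\overline\mu_{i,k}(x)=\min_t\big(\overline d_{i,t}+L\varrho_t(x)\big),\qquad \underline\mu_{i,k}(x)=\max_t\big(\underline d_{i,t}-L\varrho_t(x)\big).\tag{9}$$

This is Lipschitz interpolation as in [1], [2], applied to smoothed intervals that use no information about the policy. It is correct because the true noise is among the sequences considered. For a linear plant, each smoothing step consists of $2(n+\rho)$ linear programs of fixed size.

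**Theorem 2 (Nonlinear Plants).** Let Assumption 3 hold, and consider the condition

- **(C)** every channel that enters $\Phi^x$ also enters $\Psi$.

(a) If (C) holds, there is $C_1$, depending only on the plant, such that on every run and for every compact $\mathcal K$ the observer (9) satisfies
$$\sup_{x\in\mathcal K}\|\overline\mu_k(x)-\underline\mu_k(x)\|_\infty\le C_1(1+L)\,\tau_k\big(\mathcal K,[-h,2h]\big).\tag{10}$$
Hence the mode is learnable, and the true policy is the only survivor on an exciting run.

(b) Suppose that (C) fails. For every $L_0$ there is $L_1$ such that the following holds for $L\ge L_1$. On every run that satisfies Assumption 2 and has an $L_0$-Lipschitz policy, the gap of every correct observer is bounded below by a positive constant, in every component, at every point and time.

*Proof.* (a) Below, $O(\cdot)$ hides constants that depend only on the plant. Call a channel *checked* if it enters $\Psi$. List the scalar components of $\Psi(\mathbf z_{t'})$, $|t'-t|\le h$, as $\psi_1,\dots,\psi_N$. Every sample in $[t,t+h]$ of every checked channel occurs in at least one of them.

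Choose $\Lambda\ge1$ so that their nonzero noise derivatives have moduli in $[1/\Lambda,\Lambda]$. Put
$$\psi=\sum_{m=1}^N\beta^m\psi_m,\qquad\beta=\frac1{1+2\Lambda^2}.$$
Suppose that a sample first occurs in $\psi_m$. That term contributes at least $\beta^m/\Lambda$ in modulus to the corresponding derivative of $\psi$. The later terms contribute at most $\Lambda\beta^{m+1}/(1-\beta)=\beta^m/(2\Lambda)$. So, for every sample $p$ that occurs, $\partial\psi/\partial\omega_p$ has a constant sign $s_p$ and is bounded away from zero and infinity.

Fix $\bar x\in\mathcal K$ and a component $i$. Define a vertex word as follows:

- a sample $p$ that occurs in $\psi$ gets the value $s_p$;
- a sample of an unchecked channel gets the endpoint toward which $\Phi_i^d(\mathbf z_t)$ is nondecreasing;
- the other samples are arbitrary.

The second rule makes sense by (C) and Assumption 3. For $\tau>\tau_k$, take a time $t$ at which this word is shown within $\tau$ and $\|x_t-\bar x\|\le\tau$.

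Let $\omega+\nu$ be any noise sequence considered in the smoothing step at $t$. The function $\psi$ vanishes at both $\omega$ and $\omega+\nu$. By the mean value theorem,
$$\sum_p\gamma_p\,s_p\nu_p=0,$$
with weights $\gamma_p$ between two fixed positive constants. The box constraint gives $s_p\nu_p\le\tau$ for each $p$. Together these imply $|\nu_p|=O(\tau)$ for every sample that occurs in $\psi$.

By (C), $\Phi^x(\mathbf z_t)$ depends on no other noise samples, so $\mathcal X_t$ has diameter $O(\tau)$. The checked samples change $\Phi_i^d$ by $O(\tau)$. By the choice of the word, the unchecked samples can increase it by at most $O(\tau)$. Thus $\overline d_{i,t}\le\mu_i(x_t)+O(\tau)$, and (9) gives
$$\overline\mu_{i,k}(\bar x)\le\mu_i(\bar x)+O\big((1+L)\tau\big).$$
Reversing the endpoints of the unchecked samples gives the corresponding bound for $\underline\mu_{i,k}$. Letting $\tau\downarrow\tau_k$ proves (10). Uniqueness of the survivor follows from Lemma 1.

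(b) Let $j$ enter $\Phi^x$ but not $\Psi$. In any solution, a change in a sample of a channel $j(i)$ can be offset by $d_i$ without altering $x,u,y$. The corresponding derivative of $\Phi^x$ vanishes there, and hence everywhere. So $j$ is none of the $j(i)$.

Adding an admissible $\phi$ to channel $j$ preserves $\Psi=0$, so (8) yields a solution with the same data. Apply Lemma 2 with $c=1$. Its condition (i) follows from the bounded derivatives. For (ii), take a component $\Phi_a^x$ that depends on channel $j$, and let $b$ be the last offset at which it does. Lemma 1 completes the proof. ∎

The bound (10) does not need exactly tight noise bounds. If the run only reaches resolution $\tau$, the gap is still at most $C_1(1+L)\tau$. For linear plants that satisfy Assumption 3, (C) and the hypotheses of Proposition 2, it gives the almost sure rate $O\big((\log k/k)^{1/(n+(3h+1)n_\omega)}\big)$.

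## V. Mode-Detectability

Since the positive results hold for all $L$ and $d_{\max}$, a difference between modes can be treated as part of a policy.

**Definition 5.** A *cover* of two modes is a plant $(f,g)$ of the form (1), possibly with more attack channels, such that each of the two modes $q$ satisfies
$$(f^q,g^q)(x,u,d,\omega)=(f,g)\big(x,u,\iota^q(x,d),\omega\big)$$
for a map $\iota^q$ that is bounded and Lipschitz on $\mathbb R^n\times[-d_{\max},d_{\max}]^\rho$.

**Theorem 3 (Elimination of False Modes).** Suppose that $q^*$ and $q$ have a cover satisfying the hypotheses of Theorem 1(a) or Theorem 2(a). On an exciting run, $q$ is eliminated in finite time if and only if no $\mu'\in\mathcal M$ satisfies
$$\iota^q(x,\mu'(x))=\iota^{q^*}(x,\mu(x))\qquad\text{for all }x.\tag{11}$$
Moreover, the survivors of mode $q$ are exactly the policies satisfying (11).

*Proof.* If (11) holds, the two closed loops coincide, so $\mu'$ survives. Conversely, let $\mu'$ survive. The two sides of (11) are bounded Lipschitz policies of the cover. The right side generates the exciting run, and the left side reproduces its data. Applied with sufficiently large prior bounds, Theorem 1(a) or 2(a) makes them equal. Lemma 1 gives the claim about elimination. ∎

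When the modes are sparsity patterns, as in [1], the plant attacked on the union of two supports is a cover. Suppose that all these unions pass the test. Then, on every exciting run, each mode that omits a channel actually used by the policy is eliminated in finite time. Every remaining mode has the true injection as its only survivor, so the fused abstraction converges to it uniformly on compact sets.

## VI. Illustrative Examples

**Example 1 (Invariant Zeros).** For $|a|<1$ and $b\ne0$, let
$$x_{k+1}=ax_k+u_k+(d_k+\omega_{3,k})+\omega_{1,k},\qquad y_k=x_k+b(d_k+\omega_{3,k})+\omega_{2,k}.$$
The only invariant zero is $z_0=a-1/b$, and (C1) says that $z_0\ne1$. Channels 1 and 2 are not matched, and both $P^{-1}W_1$ and $P^{-1}W_2$ have their only finite pole at $z_0$. By Theorem 1, the mode is learnable exactly when $z_0=-1$.

Thus every strongly detectable plant in this family fails to be learnable, and the learnable ones are not strongly detectable. A zero at $-1$ helps because no bounded attack can hide noise at that frequency.

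**Example 2 (Networks).** Let $x_{k+1}=f(x_k)+u_k+I_Sd_k+w_k$ and $y_k=x_k+v_k$, where $I_S$ injects the attack at the nodes in $S$. Each coordinate of $w$ and $v$ is a separate noise channel with a positive bound. Let $f$ be $C^1$ with a bounded Jacobian whose entries are identically zero or bounded away from zero.

Here $\Phi^x=y_k-v_k$. The state equations in $S$ give $\Phi^d$, and those outside $S$ give $\Psi$. Condition (C) says that *every attacked node influences the equation of some unattacked node*. One unattacked node that is influenced by all the others suffices.

The constant $L_1$ need not be large. Take one attacked node with $f=0$ and $\mu=0$. For small $r$, let $\mu'$ be a triangular wave with range $[-r,r]$ and period $r$. Its Lipschitz constant is $4$. On any finite horizon, start from a zero terminal error and work backward, choosing $e_k\in\operatorname{sign}(v_k)[0,r]$ with $\mu'(x_k+e_k)=e_{k+1}$. Then $x+e$ reproduces the data, so $\mu'$ survives.

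**Example 3 (The Power Network of [1]).** With sampling time $T$, area $i$ obeys
$$\theta_i^+=\theta_i+T(\Omega_i+w_{1i}),\qquad \Omega_i^+=\Omega_i-\tfrac{T}{m_i}\big(D_i\Omega_i+p_i^q(\theta)-u_i-d_i\big)+Tw_{2i},$$
$$y_{1i}=\theta_i+v_{1i},\qquad y_{2i}=\Omega_i+d_i+v_{2i},$$
where $p_i^q$ is a sum of sinusoidal line flows. The inputs can steer the state anywhere in two steps, so exciting runs exist.

The first, third and fourth equations determine $(\theta,\Omega,d)$ linearly from the outputs and noises. Substitution in the second gives a parity relation $\psi_i=0$. Put $\lambda_i=1-T(D_i+1)/m_i$. The derivatives of $\psi_i$ are:

| Noise sample | Derivative |
|---|---|
| $v_{1i}$ at offsets $0,1,2$ | $-\lambda_i/T+O(T),\ \ (1+\lambda_i)/T,\ \ -1/T$ |
| $w_{1i}$ at offsets $0,1$ | $\lambda_i,\ \ -1$ |
| $v_{2i}$ and $w_{2i}$ at offset $0$ | $T/m_i,\ \ -T$ |
| $v_{1j}$ at offset $0$, $j\neq i$ | $O(T)$ |

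For small $T$, the equivalent relations $\Psi=(I+\mathbf 1\mathbf 1^\top)\psi$ satisfy Assumption 3 and contain every channel. By Theorem 2(a), every bounded Lipschitz policy is learned on exciting runs, at any noise level.

Now suppose that a mode $q$ has $p^q\not\equiv p^{q^*}$. Evaluated at the true noise, some component of its $\Psi$ equals a continuous function of $\theta_k$ that is nonzero, say positive, at some $\bar\theta$. Eventually $\theta_k$ is near $\bar\theta$ while the noise is near the vertex that minimizes this component. No noise in the box can then make it vanish, and $q$ is eliminated.

If the frequency sensors are removed, the state and attack are still determined by the outputs and noises. However, $\Psi$ is then empty, Assumption 2(i) holds with the channels $w_{2i}$, and Theorem 2(b) applies. The frequency sensors therefore make the policy learnable even though they are corrupted.

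## VII. Conclusion

For Schur stable linear plants and sign-stable nonlinear plants with noise on each attacked channel, we characterized when guaranteed abstractions of a bounded attack policy converge on exciting runs for every Lipschitz constant. Apart from constant offsets in the linear case, the only obstruction is a noise channel that moves the state while an attack signal hides it. The same tests give sufficient conditions for mode-detectability.

Several questions remain open. The impossibility results concern guaranteed enclosures and large prior Lipschitz constants, so they do not exclude learning under small constants or under a known noise distribution. Theorem 1(a) gives neither a rate nor an efficient algorithm in its full generality. The exponent obtained from (10) is not claimed to be optimal.

## References

[1] M. Khajenejad, Z. Jin, and S. Z. Yong, "Resilient interval observer for simultaneous estimation of states, modes and attack policies," arXiv:2111.01873, 2021.

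[2] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, 2004.

[3] E.-W. Bai, H. Cho, and R. Tempo, "Convergence properties of the membership set," *Automatica*, vol. 34, 1998.

[4] Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," *Proc. ICML*, 2024.

[5] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[6] J. W. Huang, S. Roberts, and J.-P. Calliess, "Lipschitz interpolation: Non-parametric convergence under bounded stochastic noise," arXiv:2310.07039, 2023.

[7] H. Yi, C. Lu, and J. Yu, "Achieving $\widetilde O(1/\epsilon)$ sample complexity for bilinear systems identification under bounded noises," arXiv:2603.20819, 2026.

[8] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

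[9] M. Showkatbakhsh, Y. Shoukry, S. Diggavi, and P. Tabuada, "Securing state estimation under sensor and actuator attacks: Theory and design," arXiv:1904.01869, 2019.

[10] M. Khajenejad, Z. Jin, T. N. Dinh, and S. Z. Yong, "Resilient state estimation for nonlinear discrete-time systems via input and state interval observer synthesis," arXiv:2309.13889, 2023.

[11] E. Y. Chow and A. S. Willsky, "Analytical redundancy and the design of robust failure detection systems," *IEEE Trans. Automat. Control*, vol. 29, 1984.

[12] M. Staroswiecki and G. Comtet-Varga, "Analytical redundancy relations for fault detection and isolation in algebraic dynamic systems," *Automatica*, vol. 37, 2001.

[13] M. Tomlinson, "New automatic equaliser employing modulo arithmetic," *Electronics Letters*, vol. 7, 1971.

[14] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.
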